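\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dive}{\mathbf{d}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{Short Proofs of Wasserstein Bias and Cram\'er Unbiasedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein and Cram\'er distances both measure how far apart outcomes are, but they behave differently under sampling. Bellemare et al.\ showed that sample Wasserstein gradients are biased, and singled out the Cram\'er distance as the only member of the scale-sensitive, sum-invariant $l_p$ family whose sample gradients are unbiased. We give short, self-contained proofs of both theorems. The three statements on Wasserstein bias follow from one inequality. Unbiasedness follows from factoring a difference of squares, and uniqueness from evaluating one derivative in the Bernoulli model. We use no duality and never differentiate a distribution function. The same arguments raise the bias constant from $2e^{-2}$ to any number below $2$, close a gap in the original uniqueness proof, and justify the exchange of gradient and expectation.
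\end{abstract}

\section{Introduction}

A probabilistic model is usually trained on a few samples at a time. Stochastic gradient descent then follows the gradient of a divergence to the empirical distribution, and it matters whether this is, on average, the gradient of the divergence to the target.

\citet{cramer} studied this question in two theorems. The first says that the Wasserstein metric fails the test. The second says that the Cram\'er distance passes it, shares the Wasserstein metric's good behaviour under scaling and sums, and is the only distance in its family to do so. These results still guide the choice of loss in distributional reinforcement learning \citep{lheritier,debes}.

Since the two theorems together form the main result of that paper, we prove both in full. The original proof of the second relies on a dual representation of the $l_p$ metrics, and on differentiating $l_p^p$ under the integral sign for general $p$. Neither is needed. Every negative statement can be read off Bernoulli distributions, where each loss is a power of $|\theta-t|$ and each expectation is a finite sum. Unbiasedness already holds for difference quotients, before any derivative is taken.

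\section{Distances and Sample Gradients}

We keep the terminology and theorem numbering of \citet{cramer}. A distribution $P$ on $\bR$ has distribution function $F_P$ and quantile function $F_P^{-1}(u):=\inf\{x:F_P(x)\ge u\}$. We write $\cB(a)$ for the Bernoulli distribution with mean $a\in[0,1]$.

\subsection{The Wasserstein Metrics}

For $1\le p<\infty$, the $p$-Wasserstein metric $w_p$ is given by
\[
w_p^p(P,Q):=\int_0^1\big|F_P^{-1}(u)-F_Q^{-1}(u)\big|^p\dd u .
\]
The quantile functions of $\cB(a)$ and $\cB(b)$ differ by $1$ on an interval of length $|a-b|$ and agree elsewhere. Hence
\begin{equation}\label{eq:wbern}
w_p^p\big(\cB(a),\cB(b)\big)=|a-b| .
\end{equation}

\subsection{Three Properties of a Divergence}

For random variables, $\dive(X,Y)$ denotes the divergence between their laws. \emph{Sum invariance} (I) is the inequality $\dive(A+X,A+Y)\le\dive(X,Y)$ for $A$ independent of $X,Y$. \emph{Scale sensitivity} (S) of order $\beta>0$ is the inequality $\dive(cX,cY)\le c^\beta\dive(X,Y)$ for $c>0$.

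The third property concerns a model $Q_\theta$ with a finite-dimensional parameter. Gradients are taken at interior points of the parameter set. Draw $X_1,\dots,X_m$ independently from $P$ and put $\hat P_m:=\frac1m\sum_i\delta_{X_i}$. Having \emph{unbiased sample gradients} means that, for all $P$ and $m$,
\begin{equation}\tag{U}
\E\,\nabla_\theta\dive(\hat P_m,Q_\theta)=\nabla_\theta\dive(P,Q_\theta).
\end{equation}
As in the original paper, all distributions in (U) are taken to have finite means.

\section{Bias of the Sample Wasserstein Gradient}

Take $P=\cB(t)$ with $0<t<1$, and $Q_\theta=\cB(\theta)$. By \eqref{eq:wbern}, the true loss has the unique minimizer $\theta=t$. When $t$ is small, however, most samples consist entirely of zeros, and each such sample pulls $\theta$ towards $0$ at full strength.

\begin{thm}\label{thm:w}
Fix $m\ge1$ and $1\le p<\infty$, and let $L(\theta):=\E\,w_p^p(\hat P_m,Q_\theta)$ for $\theta\in[0,1]$.
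\begin{itemize}
\item \textbf{Minimax bias.} If $0<\theta<\min(t,1/m)$, then
\[
\E\,\nabla_\theta w_p^p(\hat P_m,Q_\theta)-\nabla_\theta w_p^p(P,Q_\theta)\ge2(1-t)^m .
\]
The right-hand side tends to $2$ as $t\to0$, so it exceeds $2e^{-2}$ for small $t$.
\item \textbf{Wrong minimum.} For all but finitely many $t$, the true minimizer $t$ does not minimize $L$.
\item \textbf{Deterministic solutions.} If $(1-t)^m>\frac12$, the only minimizer of $L$ is $\theta=0$. The fitted distribution then has zero entropy, although $P$ does not.
\end{itemize}
\end{thm}

Both gradients lie in $[-1,1]$, so the limiting constant $2$ is best possible in this model. Proofs are in the appendix.

\subsection*{The Bernoulli Example in the Literature}

The example, the formula for its expected gradient and the use of a constant sample are due to \citet{cramer}, who extended a one-sample example of \citet{c51}. Their proof treats $m=1$ separately, tunes the target to $m$, and appeals to properties of binomial medians. Our proof is a condensed form of theirs without these steps. Earlier, \citet{thorarinsdottir} had shown that the expected sample $1$-Wasserstein loss can prefer a point mass to a uniform target.

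For the second item we use that Bernoulli expectations are polynomials in $t$, a classical device in unbiased estimation \citep{halmos}. It also shows that changing the estimator cannot remove the bias. For fixed $\theta$, any integrable estimator based on $m$ samples has an expectation that is continuous in $t$, whereas the true gradient jumps from $1$ to $-1$ at $t=\theta$. The supremum over $t$ of its absolute bias is therefore at least $1$.

\section{The Cram\'er Distance}

We now turn to the second theorem, and then compare its proof with earlier ones.

\subsection{Definition and Statement}

For $1\le p\le\infty$ let
\[
l_p(P,Q):=\|F_P-F_Q\|_{L^p(\bR)} .
\]
The Cram\'er distance is $l_2^2$ \citep{szekely}. For $p=\infty$ we read $l_p^p$ as $l_\infty$, and $1/p$ as $0$. The distribution functions of $\cB(a)$ and $\cB(b)$ differ by $|a-b|$ on $[0,1)$ and agree elsewhere, so for every $p$,
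\begin{equation}\label{eq:lbern}
l_p\big(\cB(a),\cB(b)\big)=|a-b| .
\end{equation}

\begin{thm}\label{thm:c}
Let $1\le p\le\infty$.
\begin{itemize}
\item \textbf{Sums and scaling.} If $A$ is independent of $X,Y$ and $c>0$, then
\[
l_p(A+X,A+Y)\le l_p(X,Y),\qquad l_p(cX,cY)=c^{1/p}\,l_p(X,Y).
\]
\item \textbf{Unbiasedness.} Every difference quotient of $\theta\mapsto l_2^2(\hat P_m,Q_\theta)$ is an unbiased estimate of the same quotient of $\theta\mapsto l_2^2(P,Q_\theta)$. Moreover, $l_2^2$ satisfies (U) for all $P$ and $m$, at each $\theta$ where the right-hand side of (U) exists for all $P$.
\item \textbf{Uniqueness.} Let $p\ne2$, $m\ge1$ and $0<t<1$. For $\dive=l_p^p$, $P=\cB(t)$ and $Q_\theta=\cB(\theta)$, the two sides of (U) exist and differ for all sufficiently small $\theta>0$.
\end{itemize}
\end{thm}

The condition on $\theta$ asks only that (U), which is a statement about all $P$, be meaningful. If limits may be passed under integrals, as in the original proof, the statement on difference quotients also gives (U) for any single $P$. Appendix~\ref{app:single} shows that for a single $P$ some such proviso is unavoidable.

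\subsection{Comparison to Earlier Proofs}

\textbf{Sums and scaling.} The change of variables for (S) is that of \citet{cramer}. For (I) they use the representation of $l_p$ as an integral probability metric. We use only that averaging translates of a function cannot increase its norm. This convexity argument is standard in distributional reinforcement learning \citep{rowland,book}.

\textbf{Unbiasedness.} Increments of the Cram\'er loss are affine in the target. This is the familiar fact that the loss comes from a scoring rule \citep{gneiting,thorarinsdottir}. \citet{cramer} instead differentiate $F_{Q_\theta}$ under the integral sign, as do \citet{lheritier}, which requires smoothness of the model. \citet{binkowski} pointed out that the original treatment of the energy distance, the multivariate form of $l_2^2$, assumes that gradient and expectation commute. They proved that the two do commute at almost every parameter of a deep network, for a class of kernels wider than we consider. For $l_2^2$ we obtain the exchange for arbitrary models in one paragraph, by the classical device of deriving domination from uniform boundedness. We have not seen it applied to this question.

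\textbf{Uniqueness.} The idea of using strict Jensen's inequality for $z^{p-1}$ comes from \citet{cramer}. They apply it at each $x$ inside an integral weighted by $\nabla_\theta F_{Q_\theta}(x)$, assuming that $F_{Q_\theta}\ge F_{\hat P_m}$ for every sample. That assumption removes the bias it is meant to exhibit. Wherever $F_{\hat P_m}(x)$ is random, it equals $1$ with positive probability. This forces $F_{Q_\theta}(x)$ to take its maximal value $1$, so the weight vanishes at an interior $\theta$. We apply Jensen's inequality once, to a binomial variable at the endpoint $\theta=0$, and move inside by continuity. No integral has to be differentiated.

\section{Conclusion}

The contrast between the two distances rests on two elementary facts. Increments of a squared norm are affine in the target, so they can be estimated without bias. For every other exponent, and for the Wasserstein losses, a coin already gives a counterexample at every sample size. These arguments concern only the mean of the sample gradient; its variance requires a separate analysis.

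\appendix
\section{Proofs}

When $P=\cB(t)$ we write $T:=\frac1m\sum_iX_i$, so that $\hat P_m=\cB(T)$. The variable $T$ has mean $t$ and takes values in the grid $\{0,\frac1m,\dots,1\}$. Expectations over it are finite sums.

\subsection{The Wasserstein Distance}

\begin{proof}[Proof (Theorem~\ref{thm:w})]
By \eqref{eq:wbern}, the true loss is $|\theta-t|$ and $L(\theta)=\E|\theta-T|$. For $\theta\in(0,1)$ off the grid, the expected sample gradient is
\begin{equation}\label{eq:key}
L'(\theta)=\E\sgn(\theta-T)=2\Pr\{T<\theta\}-1\ \ge\ 2(1-t)^m-1,
\end{equation}
because $\Pr\{T=0\}=(1-t)^m$.

\textbf{Minimax bias:} For $\theta<t$ the true gradient is $-1$. Subtract it from \eqref{eq:key}.

\textbf{Wrong minimum:} Let $0\le k<m$ and $\frac km<t<\frac{k+1}m$. By \eqref{eq:key},
\[
L'(t)=2\sum_{j\le k}\binom mj t^j(1-t)^{m-j}-1 .
\]
This polynomial has constant term $1$, hence finitely many roots. So $t$ can minimize $L$ only if it is a grid point or one of these roots.

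\textbf{Deterministic solutions:} If $(1-t)^m>\frac12$, then \eqref{eq:key} is positive. The continuous, piecewise linear function $L$ is therefore strictly increasing on $[0,1]$.
\end{proof}

\subsection{The Cram\'er Distance}

\begin{proof}[Proof (Theorem~\ref{thm:c})]
\textbf{Sums and scaling:} Put $G:=F_X-F_Y$. Conditioning on $A$ gives $F_{A+X}-F_{A+Y}=\E\,G(\cdot-A)$, while $F_{cX}-F_{cY}=G(\cdot/c)$. By Minkowski's integral inequality and a change of variables,
\[
\|\E\,G(\cdot-A)\|_p\le\E\|G(\cdot-A)\|_p=\|G\|_p,
\qquad
\|G(\cdot/c)\|_p=c^{1/p}\|G\|_p .
\]

\textbf{Unbiasedness:} Working in one direction at a time, we may take $\theta$ to be real. Write $F_\theta:=F_{Q_\theta}$. For $h\ne0$ and any distribution $R$ with finite mean,
\begin{align}
D_h(R)&:=\frac{l_2^2(R,Q_{\theta+h})-l_2^2(R,Q_\theta)}h\notag\\
&\phantom{:}=\int\frac{F_{\theta+h}-F_\theta}h\,\big(F_{\theta+h}+F_\theta-2F_R\big)\dd x .\label{eq:quot}
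\end{align}
The first factor is integrable because the means are finite, and the second is at most $2$ in absolute value. Since $\E F_{\hat P_m}(x)=\frac1m\sum_i\Pr\{X_i\le x\}=F_P(x)$, Fubini's theorem gives
\begin{equation}\label{eq:unb}
\E\,D_h(\hat P_m)=D_h(P).
\end{equation}

Property (U) is the limit of \eqref{eq:unb} as $h\to0$. To pass the limit under the expectation we use the uniform boundedness principle: a pointwise bounded family of bounded linear functionals on a Banach space is bounded in norm \citep[Theorem~5.8]{rudin}. Take the Banach space of signed Borel measures with finite norm $\|\mu\|:=\int(1+|x|)\dd|\mu|$, and fix a sequence $h_n\to0$. By \eqref{eq:quot}, each $q_n(x):=D_{h_n}(\delta_x)$ is bounded and continuous, so $\mu\mapsto\int q_n\dd\mu$ is a bounded functional. By \eqref{eq:unb} with $m=1$, its value at a distribution $R$ is $D_{h_n}(R)$, which converges by hypothesis. Distributions span the space, by the Jordan decomposition, so the norms of these functionals have a common bound $C$. Thus
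\[
|D_{h_n}(\hat P_m)|\le C\|\hat P_m\|=C\Big(1+\frac1m\sum_i|X_i|\Big).
\]
The right-hand side is integrable, and dominated convergence turns \eqref{eq:unb} into (U).

\textbf{Uniqueness:} For $p\in\{1,\infty\}$, \eqref{eq:lbern} shows that the true and sample losses are those of Theorem~\ref{thm:w}, whose first item applies. For $1<p<\infty$, \eqref{eq:lbern} shows that the left side of (U) minus the right side is
\[
b(\theta)=\frac{\mathrm d}{\mathrm d\theta}\Big(\E|\theta-T|^p-|\theta-t|^p\Big).
\]
This formula defines a continuous function on all of $\bR$, with
\[
b(0)=p\,\big((\E T)^{p-1}-\E[T^{p-1}]\big).
\]
The variable $T$ is not constant, and for $p\ne2$ the function $z^{p-1}$ is strictly convex or strictly concave on $[0,1]$. Hence $b(0)\ne0$ by Jensen's inequality, and $b(\theta)\ne0$ for all small $\theta>0$.
\end{proof}

\subsection{Remarks on a Single Target}\label{app:single}

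The proofs above do not depend on this subsection, which concerns models whose gradient exists for some targets only.

Suppose that $l_1(Q_{\theta+h},Q_\theta)\le K|h|$ for small $h$, as holds for every location family, including $Q_\theta=\delta_\theta$. Then \eqref{eq:quot} gives $|D_h|\le2K$ directly. By bounded convergence, (U) holds for each $P$ for which both sides exist.

With no condition at all, that conclusion is false. Let $P=Q_0$ be uniform on $[0,1]$. For $0<|h|<(2\pi)^{-4}$ put $\varepsilon:=|h|^{1/4}$ and
\[
F_h(x):=F_P(x)+h\,\varepsilon^{-2}\sin(2\pi x/\varepsilon)\,\mathbf 1_{[0,\varepsilon]}(x).
\]
This is a distribution function, since its density on $[0,1]$ is at least $1-2\pi\varepsilon>0$. At $\theta=0$, substituting $x=\varepsilon u$ in \eqref{eq:quot} gives
\[
D_h(R)=2\int_0^1\Big(u-\frac{F_R(\varepsilon u)}\varepsilon\Big)\sin(2\pi u)\dd u+\frac\varepsilon2\sgn h .
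\]
For $R=P$ the integral vanishes, so the true gradient is $0$. For $R=\hat P_m$ we have $F_R(\varepsilon u)=0$ once $\varepsilon<\min_iX_i$. The sample gradient is therefore almost surely $2\int_0^1u\sin(2\pi u)\dd u=-1/\pi$.

\end{document}
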